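# Continuous-time prediction in Lie groups: an order barrier for the Fréchet mean with a non-Dirac initial law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stochastic differential equation with smooth drift and left-invariant noise in a Lie group. It starts from a law of small support and is stopped on leaving a small neighborhood. Suppose that the group is compact semisimple of dimension $d$ and that each simple factor receives some noise. We prove that, whatever the drift, the first $k$ derivatives of the Fréchet mean at time zero fill an open set as the initial law varies, even with finitely many moments held fixed. Consequently, the best predictor keeping $N$ continuous statistics of the initial law has worst-case error of exact order $T^{\lfloor N/d\rfloor}$ on $[0,T]$, as $T\to0$. On $SO(3)$, only noiseless group-affine models escape this barrier. For the exponential barycenter in a general connected Lie group with generic noise, finitely many statistics reach all orders for some drift if and only if the group is nilpotent.

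**Keywords:** Filtering · Lie groups · Fréchet mean · Prediction · Lower bounds

## 1 Introduction

Between two observations, the Kalman filter moves the mean of a linear model by a closed equation, regardless of the law from which it starts. Attitude estimation and inertial navigation call for an analogue on Lie groups. Barrau and Bonnabel [3] obtained exact error propagation for noiseless group-affine dynamics. With noise, the usual formulas are either truncated expansions [2] or exact equations involving the whole law [12]. Arnaudon, Bénéfice and Giremus [1] allow an arbitrary smooth drift. For a process started at a point, they couple the Fréchet mean with the error covariance and obtain the velocity of the mean up to $O(t^2)$. On $SO(3)$, their nine variables thus locate the mean up to $O(t^3)$. The first extension they propose is to non-Dirac initial laws, which a filter meets after each update.

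We determine how far this extension can go. On $SO(3)$, for every smooth drift and every nonzero noise, a predictor initialized from the mean and covariance has worst-case error at least $cT$ on a short interval $[0,T]$. Nine other statistics restore the order $T^3$, and no nine continuous statistics do better. Each further order costs exactly three more variables. These bounds hold within an arbitrarily small neighborhood of any given concentrated density.

The classical nonexistence theorems for finite-dimensional filters [5, 11] rely on the observation equation. Here the obstruction lies in the prediction step alone. We know of no earlier lower bound for this step that holds for every drift. We prove linear independence by continuing a putative relation to a complex singularity, an old device used for instance in [9]. The passage from independence to error bounds through the Borsuk–Ulam theorem comes from [7].

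Section 2 sets up the problem and Section 3 states the results. Sections 4 and 5 contain the main proofs. Examples are given in Section 6, and Section 7 concludes.

## 2 Prerequisites: the mean and its jets

Let $G$ be a connected Lie group with Lie algebra $\mathscr G$. As in [1], consider
$$\circ dX_t=X_t\Big(b(X_t)\,dt+\sum_{i=1}^m\sigma_i\circ dW^i_t\Big),\qquad b\in C^\infty(G,\mathscr G),\quad\sigma_i\in\mathscr G.\tag{1}$$
The generator is $L=\frac12\sum_i\sigma_i^2+b(x)$, where elements of $\mathscr G$ act as left-invariant vector fields.

One may wish to predict only part of the state, such as the attitude. We therefore fix a surjective homomorphism $x\mapsto\bar x$ from $G$ to a Lie group $S$, possibly $G$ itself. Let $d$ be the dimension of $S$, $\mathscr S$ its Lie algebra and $\rho$ a left-invariant Riemannian distance. Put
$$\ell(g,x)=\log(g^{-1}\bar x),\qquad \partial_v\ell(g,x)=\frac{d}{ds}\Big|_{s=0}\ell(ge^{sv},x).$$
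The operator $L$ always acts on $x$.

Fix a small exponential ball $O\subset S$ and a much smaller relatively compact open neighborhood $B$ of $e$ in $G$. In exponential coordinates, $g\mapsto\ell(g,x)$ is $C^1$-close to $\log\bar x-\log g$. Hence, for every law $\mu$ on the closure of $B$, the map $g\mapsto\int\ell(g,x)\,\mu(dx)$ is bi-Lipschitz on $O$, uniformly in $\mu$, and has exactly one zero.

**Definition 1.** This zero is the *mean* of $\mu$. If $X_0$ has law $\mu$ and $\tau$ is the exit time of $B$, then $\mathscr E_t(\mu)$ denotes the mean of the law of $X_{t\wedge\tau}$.

This is the exponential barycenter of $\bar X_{t\wedge\tau}$ [4, 8]. When the metric of $S$ is bi-invariant, it is the Fréchet mean. Working near $e$ is no restriction, since a left translation only changes $b$.

Now fix a nonempty connected open set $U$ with closure in $B$, a law $\mu_*$ whose support is the closure of $U$, and $\varepsilon\in(0,1)$. Our initial laws form the set
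$$\mathcal P=\Big\{q\mu_*:\ q\in C^\infty(B),\ \int q\,d\mu_*=1,\ \sup_U|q-1|<\varepsilon\Big\},$$
with the uniform distance between densities. These are the posteriors of $\mu_*$ for nearly constant likelihoods. All results hold for every choice of $U$, $\mu_*$ and $\varepsilon$. Constants may depend on this choice and on the model.

**Definition 2.** A *predictor with $N$ variables* consists of a continuous map $\Theta:\mathcal P\to\mathbb R^N$ and an arbitrary map $\Psi:[0,T]\times\mathbb R^N\to S$. The best worst-case error is
$$\operatorname{err}_N(T)=\inf_{\Theta,\Psi}\ \sup_{\mu\in\mathcal P}\ \sup_{0\le t\le T}\rho\big(\mathscr E_t(\mu),\Psi(t,\Theta(\mu))\big).$$

This includes every differential system in $N$ variables whose initial state depends continuously on $\mu$.

For $g\in O$ and $a_1,\dots,a_k\in\mathscr S$, define
$$\gamma(t)=g\exp\Big(\sum_{j=1}^k\frac{t^j}{j!}a_j\Big),\qquad f_j(x)=(\partial_t+L)^j\ell(\gamma(t),x)\Big|_{t=0}\quad(0\le j\le k).$$
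Then
$$f_0=\ell,\qquad f_j=\partial_{a_j}\ell+\tilde f_j,\qquad \tilde f_1=L\ell,\tag{2}$$
where $\tilde f_j$ is analytic in $g$, polynomial in $a_1,\dots,a_{j-1}$, and independent of $a_j,\dots,a_k$.

**Lemma 1.** *For $\mu\in\mathcal P$, the equations $\int f_j\,d\mu=0$, $0\le j\le k$, have a unique solution $J_k(\mu)=(g,a_1,\dots,a_k)$, which is continuous in $\mu$. The corresponding curve satisfies*
$$\rho(\mathscr E_t(\mu),\gamma(t))=O(t^{k+1})\quad\text{uniformly on }\mathcal P.\tag{3}$$
*On a finite-dimensional space of smooth $\mu$-centered functions, the map $\phi\mapsto J_k((1+\phi)\mu)$ is smooth near $0$. Its differential at $0$ is*
$$\phi\mapsto A\Big(\int f_j\phi\,d\mu\Big)_{0\le j\le k},\qquad\text{with $A$ invertible.}\tag{4}$$

*Proof.* By (2) the system is triangular, and each diagonal block is the uniformly invertible map $v\mapsto\int\partial_v\ell\,d\mu$. This gives a unique solution, with bounded $a_j$. The implicit function theorem gives continuity and (4).

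Multiply $\ell(\gamma(t),x)$ by a cutoff in $x$ that is compactly supported in $B$ and equal to $1$ near the closure of $U$. By the usual exit time estimate, this changes its expectation at $X_{t\wedge\tau}$ by $O(e^{-c/t})$. Iterating Dynkin's formula now gives
$$\mathbb E\,\ell(\gamma(t),X_{t\wedge\tau})=\sum_{j\le k}\frac{t^j}{j!}\int f_j\,d\mu+O(t^{k+1})=O(t^{k+1}).$$
The bi-Lipschitz property yields (3). ∎

Let $\mathcal F_k(\mu)$ be the space of functions on $U$ spanned by the components of $f_0,\dots,f_k$, evaluated at $J_k(\mu)$. Its elements are $\mu$-centered, and $L^2(\mu)$ induces a scalar product on it. By (4),
$$\phi\mapsto J_k((1+\phi)\mu)\ \text{ embeds a neighborhood of $0$ in }\mathcal F_k(\mu).\tag{5}$$

## 3 The order barrier

For semisimple $S$, we use the following assumption on the noise.

**(H)** For every simple ideal $\mathfrak a$ of $\mathscr S_{\mathbb C}$, the tensor $Q=\sum_i\bar\sigma_i\otimes\bar\sigma_i$ has a nonzero projection on $\mathfrak a\otimes\mathfrak a$.

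If $S$ is compact, (H) only says that each simple factor receives some noise. No ellipticity is required.

**Theorem 1.** *Assume that $S$ is semisimple and that* (H) *holds. For every smooth drift and all $k,p\ge1$, there is $\mu\in\mathcal P$ with the following properties.*

1. *We have $\dim\mathcal F_k(\mu)=d(k+1)$. In particular, $J_k(\mathcal P)$ contains a neighborhood of $J_k(\mu)$.*
2. *Consider the laws in $\mathcal P$ with the same mean $g$ as $\mu$ and the same moments $\int\ell(g,x)^{\otimes j}\mu(dx)$, $j\le p$. They produce every value of $(a_1,\dots,a_k)$ close to that of $\mu$.*

*If* (H) *fails, both properties fail for $b=0$.*

Under these assumptions, no ordinary differential equation of any order in normal form is satisfied by the means of all laws in $\mathcal P$. Theorem 1 is proved in Section 4. Its quantitative consequence is the following.

**Theorem 2.** *Assume that $S$ is semisimple and that* (H) *holds. For every smooth drift and every $N\ge1$, there are $c,C,T_0>0$ such that*
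$$c\,T^{\lfloor N/d\rfloor}\le\operatorname{err}_N(T)\le C\,T^{\lfloor N/d\rfloor},\qquad 0<T\le T_0.\tag{6}$$
*For each $p$ there is $c_p>0$ such that a predictor using only the mean and the moments of $\ell$ up to order $p$ has worst-case error at least $c_pT$ for small $T$.*

*Proof.* We first show, for an arbitrary group $S$, that
$$\dim\mathcal F_k(\mu)>N\text{ for some }\mu\in\mathcal P\quad\Longrightarrow\quad\operatorname{err}_N(T)\ge cT^k\text{ for small }T.\tag{7}$$
Take a small sphere centered at $0$ in $\mathcal F_k(\mu)$. For $\phi$ on this sphere, let $R_\phi$ be the difference between the Taylor polynomials of degree $k$ of the two curves $\mathscr E_t((1\pm\phi)\mu)$, in a fixed chart. By (5) and compactness, the largest coefficient of $R_\phi$ is bounded below. Equivalence of norms on polynomials of degree at most $k$ gives $\sup_{[0,T]}|R_\phi|\ge c'T^k$ for $T\le1$.

By (3), for small $T$, the two curves are at distance at least $c''T^k$ somewhere on $[0,T]$. For any $\Theta$, the Borsuk–Ulam theorem provides $\phi$ on the sphere with $\Theta((1+\phi)\mu)=\Theta((1-\phi)\mu)$. The two laws receive the same prediction, which proves (7).

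Now take $k=\lfloor N/d\rfloor$. Theorem 1 and (7) give the lower bound in (6). For the upper bound, store the $dk$ coordinates of $J_{k-1}(\mu)$ and use (3); the case $k=0$ is trivial. Finally, Theorem 1(2) provides two laws with the same mean and moments but different velocities $a_1$. This proves the last assertion. ∎

The next theorem identifies the groups on which some model with generic noise avoids every finite order barrier.

**Theorem 3.** *Let $S=G$ be any connected Lie group.*

1. *If $G$ is nilpotent and $b$ is constant, there is $N$ such that $\operatorname{err}_N(T)=O(T^k)$ for every $k$.*
2. *If $G$ is not nilpotent, there is a proper linear subspace $Z\subset\operatorname{Sym}^2\mathscr G$ with the following property. If $\sum_i\sigma_i\otimes\sigma_i\notin Z$, then for every smooth drift and every $N$ we have $\operatorname{err}_N(T)\ge c_NT^N$ for small $T$, with $c_N>0$.*

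*If all operators $\operatorname{ad}\xi$, $\xi\in\mathscr G$, have purely imaginary spectrum, then $Z$ can be chosen to contain no positive definite tensor.*

For the groups used in navigation we can be more precise. Write $SE_n(3)=SO(3)\ltimes(\mathbb R^3)^n$.

**Theorem 4.** *Let $S=G$ and let $b$ be smooth.*

1. *Let $G=SO(3)$. If all $\sigma_i$ vanish and $b(x)=u+x^{-1}u'x$ on $U$ for some $u,u'\in\mathscr G$, then $\operatorname{err}_3(T)=O(T^k)$ for every $k$. In every other case,* (6) *holds with $d=3$.*
2. *Let $G=SE_n(3)$. If some $\sigma_i$ has a nonzero rotational part, then* (6) *holds with $d=3n+3$.*

Theorems 3 and 4 are proved in Section 5.

## 4 Proof of Theorem 1

### 4.1 Reduction to linear independence

Consider a finite family of functions $\phi_\alpha(g,x)$ on $O\times U$, analytic in $g$. Its *generic rank* is the largest size of a minor $\det(\phi_\alpha(g,x_\beta))$, with $x_\beta\in U$, that is not identically zero in $g$. It is the maximal dimension of the span of the $\phi_\alpha(g,\cdot)$, and it is attained for $g$ in a dense open set.

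Let $\mathcal V_p$ be the family formed by the monomials of degree at most $p$ in the components of $\ell$, together with the components of $\partial_v\ell$ for $v$ in a basis of $\mathscr S$. We shall establish the following property.

**(I$_p$)** There is $w\in\mathscr S_{\mathbb C}$ such that, for every $k\ge1$, adjoining to $\mathcal V_p$ the $kd$ components of $L\ell,\partial_w^2\ell,\dots,\partial_w^k\ell$ raises the generic rank by $kd$.

**Lemma 2.** *For any group $S$, property* (I$_p$) *implies assertions 1 and 2 of Theorem 1, for this $p$ and every $k$.*

*Proof.* Choose a nonzero minor of maximal size for the enlarged family. It must use all $kd$ new functions. Replace $\partial_w^j\ell$ by $\tilde f_j$ in this minor, for $2\le j\le k$, and call the result $D(g,a_1,\dots,a_{k-1})$. It is analytic in $g$ and polynomial in the $a_j$.

Take $a_1=\lambda w$ and all other $a_j$ equal to zero. Then
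$$\lambda^{-j}\tilde f_j=\lambda^{-j}(\lambda\partial_w+L)^j\ell\longrightarrow\partial_w^j\ell\qquad(j\ge2,\ \lambda\to\infty).$$
So $D\not\equiv0$, and $\{D\ne0\}$ is dense in $O\times\mathscr S^{k-1}$. On this set the components of $\tilde f_1,\dots,\tilde f_k$ are independent modulo the span of $\mathcal V_p$. By (2), so are those of $f_1,\dots,f_k$, *for every value of $a_k$*.

We prove assertion 1 by induction on $k$. It holds for $k=0$ because $\ell(g,\cdot)$ is a submersion. If it holds for $k-1$, then $J_{k-1}(\mathcal P)$ has nonempty interior by (5). Hence $D(J_{k-1}(\mu))\ne0$ for some $\mu\in\mathcal P$, and this law satisfies $\dim\mathcal F_k(\mu)=d(k+1)$.

For the same $\mu$, project the components of $f_1,\dots,f_k$ in $L^2(\mu)$ onto the orthogonal complement of the polynomials of degree at most $p$ in $\ell(g,\cdot)$. The projections span a space of dimension $kd$. For small $\phi$ in this space, $(1+\phi)\mu$ belongs to $\mathcal P$ and has the same mean and moments as $\mu$. The differential (4) is injective on this space, so $\phi\mapsto(a_1,\dots,a_k)$ is a local diffeomorphism. ∎

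Suppose that the rank condition in (I$_p$) fails for a given $w$. Adjoin the new functions one at a time. At some step the generic rank does not increase. Border a maximal nonzero minor of the preceding family with this function and with a variable point $x$. The bordered determinant vanishes, and its expansion is a relation on $O\times U$:
$$\langle c_1(g),L\ell\rangle+\sum_{j=2}^k\langle c_j(g),\partial_w^j\ell\rangle+\sum_{\phi\in\mathcal V_p}c_\phi(g)\,\phi=0,\qquad(c_1,\dots,c_k)\not\equiv0.\tag{8}$$
Here $\langle\cdot,\cdot\rangle$ is any nondegenerate bilinear form on $\mathscr S_{\mathbb C}$, and we may assume $k\ge2$. The coefficients are polynomials in $\log$ and its invariant derivatives, evaluated at finitely many points $g^{-1}\bar x_\beta$. We must exclude such a relation.

### 4.2 Continuation of a relation

Let $S_{\mathbb C}$ be the simply connected complex group with Lie algebra $\mathscr S_{\mathbb C}$. We identify $O$ with a totally real submanifold of $S_{\mathbb C}$ of maximal dimension. A holomorphic function vanishing on an open piece of a translate of $O$ vanishes near that piece.

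For fixed $x$, put $z=g^{-1}\bar x$. Then $L\ell$ is the function $(\frac12\sum_i\bar\sigma_i^2+\overline{b(x)})\log z$, and $-\partial_w$ is the right-invariant derivative along $w$. Thus (8) is a holomorphic identity in $z$ in which the drift is a *constant*. This is why $b$ need not be analytic.

**Lemma 3.** *Assume that $\mathscr S$ has trivial center. Let $\nu$ be a multivalued holomorphic solution of $\exp\nu(z)=z$, defined near $z_0\in S_{\mathbb C}$ outside a hypersurface. Assume that its determinations are permuted transitively by loops arbitrarily close to $z_0$.*

*For $x_0$ in a dense subset of $U$, the coefficients of* (8) *can be continued along a common path to holomorphic functions $\hat c_j,\hat c_\phi$ near $\bar x_0z_0^{-1}$, with the following property. Relation* (8) *holds with these coefficients, evaluated at $g=\bar xz^{-1}$, and with $\nu$ in place of $\log$, for all $x\in U$ near $x_0$ and all $z$ near $z_0$ outside the hypersurface.*

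*Proof.* Let $\Sigma\subset S_{\mathbb C}$ be the proper analytic subset where the number of distinct eigenvalues of $\operatorname{Ad}z$ is not maximal. Outside $\Sigma$ these eigenvalues are locally holomorphic and nonzero. By functional calculus, $\operatorname{ad}(\log z)=\log(\operatorname{Ad}z)$ continues along every path avoiding $\Sigma$. So does $\log z$, since $\operatorname{ad}$ is injective. The coefficients of (8) therefore continue along every path avoiding
$$\Sigma'=\bigcup_\beta\{g:\ g^{-1}\bar x_\beta\in\Sigma\}.$$

For a dense set of $x_0$, we have $\bar x_0z_0^{-1}\notin\Sigma'$. Choose a coordinate ball $\mathcal N$ around $z_0$ so small that the points $\bar xz^{-1}$, with $z\in\mathcal N$ and $x$ near $x_0$, lie in a ball missing $\Sigma'$. Fix $z_1\in\mathcal N$ outside the hypersurface. The set
$$\{\xi\in\mathscr S_{\mathbb C}:\ d_\xi\exp\text{ is invertible and }\bar x_0e^{-\xi}\notin\Sigma'\}$$
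is the complement of a proper analytic subset, hence is connected and dense. It contains $\nu(z_1)$, because $\nu$ is a holomorphic right inverse of $\exp$.

Join a point near $0$ to $\nu(z_1)$ inside this set, and continue (8) along $z=e^\xi$, using $\xi$ as the value of the logarithm. By compactness of the path, this works for all $x$ close to $x_0$ and leads to the same continued coefficients. The resulting identity near $z_1$ extends to $\mathcal N$ minus the hypersurface, and so to all determinations of $\nu$. ∎

### 4.3 The logarithm near a conjugate point

Let $S$ be semisimple. Choose a Cartan subalgebra of $\mathscr S_{\mathbb C}$ and an ordering of the roots. Let $\alpha$ be the highest root of a simple ideal $\mathfrak a$, and let $\mathfrak l\simeq\mathfrak{sl}_2(\mathbb C)$ be spanned by the root vectors $E_{\pm\alpha}$ and the coroot $H_\alpha$. We call the subalgebras obtained in this way the *root subalgebras* of $\mathfrak a$. They form one conjugacy class.

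Take $\langle\cdot,\cdot\rangle$ invariant, scaled on each simple ideal so that $\langle H_\alpha,H_\alpha\rangle=1$. We identify a vector $v$ with the linear form $\langle v,\cdot\rangle$, so that $Q$ becomes a quadratic polynomial. A polynomial $q$ on $\mathfrak l$ defines a constant coefficient operator $q(\partial)$ on $\mathfrak l$. Put $r(y)=\sqrt{\langle y,y\rangle}$ for $y\in\mathfrak l$.

Let $\mathfrak m$ be the sum of the root spaces other than those of $\pm\alpha$. No such root vanishes on $\ker\alpha$. We can therefore choose $H_0\in\ker\alpha$ such that, for
$$z_0=\exp(H_0+\pi iH_\alpha),$$
the operator $\operatorname{Ad}z_0-1$ is invertible on $\mathfrak m$. It vanishes on $\ker\alpha\oplus\mathfrak l$. The formula
$$z=e^\eta z_0e^{H+y}e^{-\eta},\qquad(\eta,H,y)\in\mathfrak m\times\ker\alpha\times\mathfrak l,$$
defines coordinates near $z_0$, since its left-trivialized differential at $0$ is $(\operatorname{Ad}z_0^{-1}-1)\eta+H+y$. At $z_0$, the left- and right-invariant fields generated by $v$ have the same $y$-component, namely the orthogonal projection of $v$ on $\mathfrak l$.

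In $SL_2(\mathbb C)$ we have $\exp(\pi i\,y/r(y))=-1=\exp(\pi iH_\alpha)$. Hence
$$\nu(z)=\operatorname{Ad}(e^\eta)\Big(H_0+H+y+\pi i\,\frac{y}{r(y)}\Big)\tag{9}$$
satisfies $\exp\nu(z)=z$. Its two determinations are exchanged by small loops around $\{r^2=0\}$, so Lemma 3 applies.

The last term of (9) is homogeneous of degree $0$ in $y$, and $\langle c,y\rangle/r=c|_{\mathfrak l}(\partial)r$. Derivatives in $\eta$ and $H$ do not lower this degree. Consequently, let $V_1,\dots,V_j$, $j\ge1$, be left- or right-invariant fields generated by $v_1,\dots,v_j$. For $r(y)\ne0$ and $s\downarrow0$,
$$V_1\cdots V_j\langle c,\nu\rangle(z_0e^{sy})=\pi i\,s^{-j}\big[(v_1\cdots v_j\,c)|_{\mathfrak l}(\partial)\,r\big](y)+O(s^{1-j}).\tag{10}$$
Along the same ray, $\nu$ itself stays bounded.

The following fact is a variant of Maxwell's classical description of spherical harmonics.

**Lemma 4.** *Let $q$ be a homogeneous polynomial on $\mathfrak l$ with $q(\partial)r=0$. If $q$ is cubic, or is a product of linear forms, then $q=0$.*

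*Proof.* For any homogeneous $q$ of degree $j$, differentiation gives
$$q(\partial)r^a=r^{a-2j}\big(a(a-2)\cdots(a-2j+2)\,q+r^2q'\big)$$
with $q'$ a polynomial. The numerical factor is nonzero for odd $a$. Taking $a=1$ shows that $q=r^2q_1$. Since $\Delta r=2/r$ in dimension three, we get $q_1(\partial)r^{-1}=0$. Taking $a=-1$ shows that $r^4$ divides $q$. As $r^2$ is irreducible, this forces $q=0$ in both cases. ∎

### 4.4 End of the proof

We first choose $w$. By (H), $Q$ is nonzero on each simple ideal $\mathfrak a$. It is then nonzero on some root subalgebra $\mathfrak l_{\mathfrak a}$. Otherwise its polar form would vanish on all conjugates of $E_\alpha\otimes E_{-\alpha}$. These span $\mathfrak a\otimes\mathfrak a$, because the tensor product of a highest and a lowest weight vector is cyclic.

Choose $w$ such that, on each $\mathfrak l_{\mathfrak a}$, the linear form $w$ is nonzero and does not divide $Q$. This remains true on all conjugates of $\mathfrak l_{\mathfrak a}$ by elements near the identity, and these conjugates span $\mathfrak a$.

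Assume (8), and define
$$\Pi_2=w^2c_2+\tfrac12Qc_1,\qquad\Pi_j=(-w)^jc_j\quad(j\ge3).\tag{11}$$
Let $\kappa$ be the largest $j\ge3$ with $c_j\not\equiv0$, or $\kappa=2$ if there is none. Fix any root subalgebra $\mathfrak l$ and apply Lemma 3 to (9). Put $z=z_0e^{sy}$, multiply by $s^\kappa$ and let $s\downarrow0$. The drift term and the functions in $\mathcal V_p$ are $O(s^{-1})$, so they disappear. By (10),
$$\hat\Pi_\kappa(\bar xz_0^{-1})|_{\mathfrak l}(\partial)\,r=0\qquad\text{for all $x$ near $x_0$}.$$
Lemma 4 gives $\hat\Pi_\kappa(\bar xz_0^{-1})|_{\mathfrak l}=0$. These points fill an open piece of a translate of $O$, so $\hat\Pi_\kappa|_{\mathfrak l}$ vanishes identically. Continuing back along the path, we obtain
$$\Pi_\kappa(g)|_{\mathfrak l}=0\qquad\text{for every $g\in O$ and every root subalgebra $\mathfrak l$}.$$

Take $\mathfrak l$ close to some $\mathfrak l_{\mathfrak a}$. If $\kappa\ge3$, then $c_\kappa|_{\mathfrak l}=0$. If $\kappa=2$, then $w^2$ divides $Qc_1$ on $\mathfrak l$. Since $w$ does not divide $Q$ and $c_1$ is linear, we get $c_1|_{\mathfrak l}=0$, and then $c_2|_{\mathfrak l}=0$. These subalgebras span $\mathscr S_{\mathbb C}$. We thus contradict the choice of $\kappa$ in the first case, and (8) in the second. So (I$_p$) holds and Lemma 2 applies.

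Finally, suppose that (H) fails for an ideal $\mathfrak a$ and that $b=0$. The $\mathfrak a$-component of $\ell$ is a holomorphic function on the corresponding factor of $S_{\mathbb C}$. The operator $L$ acts on it through the projection of $Q$ on $\mathfrak a\otimes\mathfrak a$, which is zero. The map $v\mapsto\int\partial_v\ell\,d\mu$ preserves ideals, so the $\mathfrak a$-component of $a_1$ vanishes for every $\mu$. Both assertions then fail. ∎

## 5 Proofs of Theorems 3 and 4

### 5.1 Proof of Theorem 3

*Nilpotent groups.* The components of the maps $x\mapsto\log(g^{-1}xg')$ are polynomials of bounded degree in $\log x$, a fact also exploited in [6]. They span a finite-dimensional space $\mathcal W$, stable under left-invariant derivatives. If $b$ is constant, all components of all $f_j$ belong to $\mathcal W$. Hence $\Theta(\mu)=\mu|_{\mathcal W}$ determines every $J_k(\mu)$. Let $\Psi$ return the mean curve of any one law with the given statistics. By (3), the error is $O(T^k)$ for every $k$.

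*Nonsolvable groups.* The group $G$ maps onto the adjoint group of a simple quotient of $\mathscr G$. The complexification of this quotient is either simple or a sum of two conjugate simple ideals. The tensors for which (H) fails therefore form a proper subspace $Z$. A predictor in $G$ gives one in the quotient, and the projection is Lipschitz, so Theorem 2 applies. If all $\operatorname{ad}\xi$ have imaginary spectrum, the quotient is not a complex Lie algebra, and every positive definite tensor satisfies (H).

*Solvable groups that are not nilpotent.* In this case $\mathscr G_{\mathbb C}$ maps onto the two-dimensional nonabelian algebra. Indeed, take a non-nilpotent quotient of least dimension and, by Lie's theorem, a one-dimensional ideal $\mathbb Cv$ in it. The quotient by $\mathbb Cv$ is nilpotent, so $v$ is not central and $[\xi,v]=v$ for some $\xi$. The generalized kernel of $\operatorname{ad}\xi$ is a subalgebra complementary to $\mathbb Cv$. The centralizer of $v$ in this subalgebra is the required ideal of codimension two.

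We obtain a surjective homomorphism $(\theta,\zeta):G_{\mathbb C}\to\mathbb C\ltimes\mathbb C$, where the product is $(\theta+\theta',\zeta+e^\theta\zeta')$. One complex component of the logarithm is the meromorphic function
$$\psi=\frac{\theta\,\zeta}{e^\theta-1}.$$
Put $\alpha=d_e\theta$ and $\chi=\sum_i\alpha(\sigma_i)^2$, and let $Z$ be defined by $\chi=0$. In the imaginary spectrum case, $\alpha$ is imaginary on $\mathscr G$, so $\chi<0$ for positive definite noise.

Assume $\chi\ne0$. We claim that $L^j\psi(g^{-1}x)$ raises the generic rank of the family
$$L^h\partial_{v_1}\cdots\partial_{v_n}\psi(g^{-1}x),\qquad 2h+n<2j,\tag{12}$$
where the $v_i$ run over a basis. Otherwise, a bordered minor gives a relation whose coefficients are meromorphic on $G_{\mathbb C}$, with a coefficient $c\not\equiv0$ in front of $L^j\psi$.

Choose $z_0$ with $(\theta,\zeta)(z_0)=(2\pi i,1)$. Then choose $x\in U$ such that all coefficients are holomorphic at $xz_0^{-1}$ and $c(xz_0^{-1})\ne0$. As functions of $z=g^{-1}x$ near $z_0$, the functions (12) have poles of order at most $2j$ along $\theta=2\pi i$. But $L^j\psi$ has the leading term
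$$(\chi/2)^j\,(2j)!\,\frac{2\pi i\,\zeta}{(\theta-2\pi i)^{2j+1}}.$$
This contradiction proves the claim.

The $\psi$-component of $f_j$ equals $L^j\psi$ plus a combination of the functions (12). For $g$ in a dense open set, the $\psi$-components of $f_0,\dots,f_N$ are therefore independent, whatever the $a_j$. Since $J_0(\mathcal P)$ has nonempty interior, some $\mu$ satisfies $\dim\mathcal F_N(\mu)>N$. We conclude by (7). ∎

### 5.2 Proof of Theorem 4

By Lemma 2 and the proof of Theorem 2, property (I$_1$) implies (6).

*The group $SO(3)$.* Theorem 2 covers every nonzero noise, so assume $Q=0$.

Suppose that $b(x)=u+x^{-1}u'x$ on $U$. The jets $J_k$ are then those of the flow $x\mapsto e^{tu'}xe^{tu}$, which acts by isometries. By (3), the prediction $e^{tu'}\mathscr E_0e^{tu}$ is accurate to all orders.

Conversely, suppose that (I$_1$) fails, and take (8) with any $w\ne0$. Here $\mathfrak l=\mathscr S_{\mathbb C}$ and $z_0=-1$. The argument of Section 4.4 gives $c_j\equiv0$ for $j\ge2$, so $c_1\not\equiv0$. With $\omega=y/r$, the two determinations of (9) are $(r\pm\pi i)\omega$. The continued relation is affine in $\nu$ and its first derivatives. It therefore holds with $\nu=(r+\lambda)\omega$ for every constant $\lambda$.

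At a given point, choose $\lambda=-r(y)$. Only the constant term and the derivatives falling on $r$ survive. Both invariant derivatives of $r$ along $v$ equal $\langle v,\omega\rangle$. Hence
$$\langle\hat c_1(g),\omega\rangle\,\langle b(x),\omega\rangle=P_g(\omega),$$
where $P_g$ is a polynomial whose coefficients depend only on $g$.

Take $x=x_1e^{tv}$ and $y=tv$, with $x_1$ near $x_0$, $v\in\mathscr G\setminus\{0\}$ and $t>0$ small. Then $g=x_1z_0^{-1}$ and $\omega$ do not depend on $t$. For a dense set of pairs $(x_1,v)$, the first factor is nonzero. Since $x_0$ ranges over a dense subset of $U$, continuity gives
$$\frac d{dt}\Big|_{t=0}\langle b(xe^{tv}),v\rangle=0\qquad(x\in U,\ v\in\mathscr G).$$
This is Killing's equation. Its solutions on a connected three-dimensional manifold form a space of dimension at most six. The left- and right-invariant fields already provide six, so $b(x)=u+x^{-1}u'x$ on $U$.

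*The group $SE_n(3)$.* Here $S_{\mathbb C}=SL_2(\mathbb C)\ltimes\mathfrak l^n$, and its Lie algebra has trivial center. Write $z=(R,v_1,\dots,v_n)$ and $\nu_0=\log R$. The $i$-th translational component of $\log z$ is
$$\frac{\operatorname{ad}\nu_0}{e^{\operatorname{ad}\nu_0}-1}\,v_i,$$
which is the right-invariant derivative of $\nu_0$ along $v_i$. Taking (9) for $\nu_0$, we can apply Lemma 3 at $z_0=(-1,0)$.

Let $Q\ne0$ now denote the rotational part of the noise. Choose a nonzero rotational $w\in\mathfrak l$ that does not divide $Q$. In (8), split each $c_j$ into a rotational part $c_j^0$ and translational parts $c_j^1,\dots,c_j^n$. Define $\Pi_j^i$ from these parts by (11), with $\Pi_j^i=0$ for $j>k$. As in Section 4.4, the vanishing of $\Pi_j^i$ forces that of the coefficients occurring in it.

We argue by descending induction on $\kappa=k+1,\dots,2$. Suppose that $\Pi_j^0\equiv0$ for $j>\kappa$, and that $\Pi_j^i\equiv0$ for $j\ge\kappa$ and $i\ge1$. Take $x=x_1\cdot(1,v)$ and $z=(-e^{sy},v)$, with $v$ real and small. As $s\downarrow0$, the point $xz^{-1}$ tends to $x_1z_0^{-1}$, independently of $v$. Derivatives in $v$ do not increase the singularity. Multiplying the relation by $s^\kappa$ and using (10) gives
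$$\Big(\hat\Pi_\kappa^0+\sum_{i=1}^nv_i\,\hat\Pi_{\kappa-1}^i\Big)(\partial)\,r=0\qquad\text{at }g=x_1z_0^{-1}.$$
For $\kappa=2$, the $\hat\Pi_1^i$ denote quadratic polynomials coming from $\mathcal V_1$. The drift does not contribute: its term is $O(s^{-2})$ in general, and $O(s^{-1})$ at the last step, where $c_1^i\equiv0$ for $i\ge1$.

The identity is affine in $v$. Its constant term gives $\hat\Pi_\kappa^0(\partial)r=0$. Its linear terms show that each $\hat\Pi_{\kappa-1}^i(\partial)r$ is constant, hence zero since it is homogeneous of degree $1-\kappa$. Lemma 4 and continuation back to $O$ give $\Pi_\kappa^0\equiv0$ and, when $\kappa\ge3$, $\Pi_{\kappa-1}^i\equiv0$ for $i\ge1$. Thus all $c_j$ vanish, which contradicts (8). So (I$_1$) holds. ∎

## 6 Examples

*Brownian rotations.* On $SO(3)$, let $\rho$ be the rotation angle and $L=\frac{\sigma^2}2\Delta$. The radial Laplacian is $\partial_\rho^2+\cot(\rho/2)\,\partial_\rho$, so
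$$\Delta\frac{\rho^2}2=1+\rho\cot\frac\rho2=3-\frac{\rho^2}6-\frac{\rho^4}{360}+O(\rho^6),\qquad\Delta^2\frac{\rho^2}2=-1.$$
Since $\ell=-\nabla_g\rho^2/2$, a law whose support has diameter $\delta$ satisfies
$$a_1=-\frac{\sigma^2}{180}\int|\ell|^2\ell\,d\mu+O(\sigma^2\delta^5).$$
The mean moves although there is no drift, at a speed that the covariance does not detect. This speed is small for concentrated laws, which illustrates the dependence of our constants on $\mathcal P$.

Moreover $L^2\ell=0$, so $a_1=0$ forces every $a_j$ to vanish. The conclusion of Theorem 1 therefore cannot hold at every law. This also shows why its proof cannot rely on the powers of $L$.

*Complex groups.* On $SL_2(\mathbb C)$, take $b=0$ and let the noise directions be a complex basis together with its multiples by $i$. The noise is elliptic, but (H) fails. Holomorphic functions of the stopped process are martingales, as for the conformal martingales of [10]. The exponential barycenter is therefore constant.

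*Another estimator.* On $SO(3)$ with constant drift, the matrix $\mathbb E[X_t]$ of the unstopped process solves a linear equation. Nine variables thus propagate the chordal mean exactly, for as long as it is defined. The barrier of Theorem 4 depends on the choice of the Fréchet mean as the estimator.

## 7 Conclusion

For non-Dirac initial laws on $SO(3)$ with nonzero noise, the order $T^3$ reached in [1] from a point is the best that nine continuous statistics allow. It cannot be reached by initializing with the mean and covariance. Under the noise assumptions of Theorems 2 and 4, we have found the exact relation between dimension and order on all semisimple groups and on $SE_n(3)$, for every smooth drift.

Two questions remain open. For the other non-nilpotent groups, Theorem 3 gives a finite barrier for generic noise, but we have not determined its exponent. We also have not determined how the constants depend on the spread of the initial law.
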